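\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Loss}{\operatorname{Loss}}

\title{Near-Optimal Mean-Error Loss Bounds for\\ Approximate Influence-Based Abstraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Influence-based abstraction lets an agent plan in a small local model, with a learned predictor standing in for the rest of a large system. Congeduti, Mey and Oliehoek bounded the resulting value loss over horizon $h$ by $2h^2|R|$ times the largest $L^1$ error of the predictor, and asked for bounds in terms of an expected error. We give a planner whose loss is $O(Bh\bar\eps\log(1/\bar\eps))$ for small $\bar\eps$. Here $\bar\eps$ is the mean $L^1$ error per step, each step being evaluated under its least favorable policy, and $B$ is a known bound on the span of the exact optimal value function. One can always take $B=2h|R|$, and $B$ is independent of $h$ in systems that regenerate. Nothing is assumed about the predictor. Surprisingly, the logarithm cannot be removed: we prove a lower bound for all planners that matches up to a factor $\log\log\log(1/\bar\eps)$. A new planner is also necessary, since the exact best response to the predictor can lose order $h^2\bar\eps$ when $B=1$. For that best response we sharpen the original bound to $Bh\eps_{\max}(1+h\eps_{\max}/2)$ and show that both terms are needed.
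\end{abstract}

\section{Introduction}

An agent in a large networked system usually interacts directly with only a few of its variables. \emph{Influence-based abstraction} (IBA) \cite{OWK} exploits this. It keeps a local model and replaces everything else by the \emph{influence}, the conditional distribution of the incoming external variables given the local history. No value is lost if the influence is exact. Computing it is intractable in general, so in practice it is learned by a sequence model.

Congeduti, Mey and Oliehoek \cite[Theorem 2]{CMO} proved that the best response $\hat\pi^*$ to a learned influence satisfies
\begin{equation}\label{eq:old}
\|V^*-V^{\hat\pi^*}\|_\infty\le 2h^2|R|\,\eps_{\max}.
\end{equation}
Here $h$ is the horizon, $|R|$ bounds the rewards, and $\eps_{\max}$ is the largest $L^1$ error over all local histories. Training controls a mean and not a maximum, and they name the passage to expectations as an open direction. A second limitation is that \eqref{eq:old} is vacuous once $\eps_{\max}\ge1/h$, even for a system that recovers from any event within a few steps.

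It is not hard to address either limitation alone (Section~\ref{sec:related}). Addressing both is harder. A predictor that is accurate on average can assign a small probability to histories on which it is wrong forever. Its model then need not inherit the ability of the true system to recover, and an exact planner will chase the rewards it imagines there. So how much value must be lost when the true system recovers quickly and the predictor is accurate only on average?

We answer this question up to a triply logarithmic factor. Recovery is measured by a bound $B$ on the span of the exact optimal value function. Our contributions are:
\begin{enumerate}
\item A planner that uses only the local model, the predictor and $B$, and loses $O(Bh\bar\eps\ln(2e/\bar\eps))$, where $\bar\eps$ is the mean error (Theorem~\ref{thm:main}). It also yields bounds in terms of the mean excess cross entropy, and of an expectation under an explicit sampling process.
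\item A lower bound showing that every planner pays this logarithm, up to a factor $\ln\ln\ln(1/\bar\eps)$ (Theorem~\ref{thm:all}).
\item A sharp refinement of \eqref{eq:old} for $\hat\pi^*$ itself, under the original hypotheses (Theorems~\ref{thm:plug} and~\ref{thm:lottery}).
\end{enumerate}

\section{Related work}\label{sec:related}

Bound \eqref{eq:old} is a form of the simulation lemma \cite{KS}. Lobel and Parr \cite{LP} found the tight version of that lemma, which is still of order $h^2|R|\eps_{\max}$ for small errors. An improvement in order must therefore involve a further parameter. Versions with expected errors are standard \cite{RB,DMM} and give $O(h^2|R|\bar\eps)$. Refinements in Hellinger distance or KL divergence \cite{WZLS,Suw} retain a term proportional to the range of the total return.

The span is a familiar parameter in average-reward problems \cite{BT,FPLO,OMR,ZC}. The loss of $\hat\pi^*$ can be bounded through the span of the \emph{approximate} value function \cite{SSSM}, but this can be of order $h$ when $B=1$ and $\bar\eps=1/h$. If a bound on the \emph{maximum} error is known, one can plan in any nearby model of span at most $B$, in the spirit of \cite{BT}, and lose $O(Bh\eps_{\max})$. Theorem~\ref{thm:all} shows that this conclusion is false for mean errors. Offline methods such as \cite{XJ,ZZC} rely on a restricted class of value functions or on visit counts for the individual states. We assume neither.

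Another remedy for model error is to shorten the planning horizon \cite{JKSL,JST}. Solving an $L$-step problem every $L$ steps, and applying the simulation lemma to each, gives $O(Bh/L+L|R|h\bar\eps)$. With the best $L$, this is the strongest mean $L^1$ guarantee that we know how to obtain from earlier methods. For constant $B$ and $|R|$ the comparison is as follows.

\begin{center}
\begin{tabular}{lll}
\hline
 & Order of the loss & At $\bar\eps=1/h$\\
\hline
Simulation lemma & $h^2\bar\eps$ & $h$\\
Shortened planning horizon & $h\sqrt{\bar\eps}$ & $\sqrt h$\\
Theorem~\ref{thm:main} & $h\bar\eps\ln(1/\bar\eps)$ & $\ln h$\\
Lower bound, Theorem~\ref{thm:all} & $h\bar\eps\ln(1/\bar\eps)/\ln\ln\ln(1/\bar\eps)$ & $\ln h/\ln\ln\ln h$\\
\hline
\end{tabular}
\end{center}

We borrow the idea of clipping values to a prescribed span from \cite{FPLO}. Tracking the overlap of two transition kernels is the technique of \cite{JST,LP}. The new ingredients are the rule for choosing and abandoning clipping windows, and the comparison of windows in Lemma~\ref{lem:compare}.

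\section{Background}

\subsection{Sequential Decision Making Framework}

We use the setting of \cite{CMO}. One agent in a factored partially observable stochastic game (POSG) seeks a best response to fixed policies of the others. It observes a local state in a finite set $X$, initially drawn from $b^0$. At times $t=0,\dots,h-1$ it chooses an action from a finite set $A$ and receives a reward $R(x^t,a^t)$ of absolute value at most $|R|$.

The next local state is drawn from a known kernel $T(\cdot\mid x^t,y^t,a^t)$. The \emph{influence source} $y^t$ lies in a finite set $Y$ and collects the external variables that act directly on the local state. A \emph{history} at time $t$ is a sequence $s^t=(x^0,a^0,\dots,x^t)$. Policies map histories to distributions over actions.

\subsection{Influence-Based Abstraction}

The \emph{d-set} $d^t$ is the part of $s^t$ needed to predict $y^t$.

\begin{definition}[Influence Points]
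The \emph{exact influence point} (EIP) $I$ consists of the conditional distributions $I^t(\cdot\mid d^t)$ of $y^t$, with some version fixed on d-sets of probability zero. An \emph{approximate influence point} (AIP) $\hat I$ is an arbitrary collection of distributions $\hat I^t(\cdot\mid d^t)$ on $Y$.
\end{definition}

The EIP defines the \emph{influence-augmented local model} (IALM), a Markov decision process that is equivalent to the best-response problem \cite{OWK}. We take whole histories as its states, which does not change the optimal values. Its transitions are
\[
P\big((s^t,a,x')\mid s^t,a\big)=\sum_{y}I^t(y\mid d^t)\,T(x'\mid x^t,y,a).
\]
The AIP defines $\hat P$ in the same way. We write $Pf(s,a)=\sum_{s'}P(s'\mid s,a)f(s')$, and $R(s,a)$ for the reward in the last local state of $s$.

The values $V^\pi,V^*$ and the expectation $\E^\pi$ refer to the exact model, and values vanish at time $h$. The policy $\hat\pi^*$ is optimal at every history of the approximate model. We put
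\[
\Loss(\pi)=\E\big[V^*(s^0)-V^\pi(s^0)\big].
\]

\begin{definition}[Errors]
Let $\err(s^t)=\|I^t(\cdot\mid d^t)-\hat I^t(\cdot\mid d^t)\|_1$. The maximum error, the mean error at time $t$, and the mean error are
\[
\eps_{\max}=\max_s\err(s),\qquad
\eps_t=\max_\pi\E^\pi[\err(s^t)],\qquad
\bar\eps=\frac1h\sum_{t<h}\eps_t .
\]
\end{definition}

Always $\bar\eps\le\eps_{\max}$. Histories that do not occur in the true system contribute nothing to $\bar\eps$, however likely the AIP considers them.

\subsection{The Span of a Local Model}

\begin{definition}[Span]
Let $B_t$ be the difference between the largest and the smallest value of $V^*$ at time $t$. The \emph{span} of the IALM is $\max_tB_t$. Throughout, $B>0$ is an upper bound on the span.
\end{definition}

Every IALM has $B_t\le2(h-t)|R|$. For an example with a much smaller span, think of a queue that starts afresh whenever it empties. Formally, suppose that the dynamics after each visit to some local state are the same, whatever the past and the time. Suppose also that, from any history and under any policy, the expected time to the next visit or to the horizon is at most $\tau$. Let $W_n$ be the optimal $n$-step value from that state. Then $|W_{n+1}-W_n|\le|R|$, so $|V^*(s^t)-W_{h-t}|\le2\tau|R|$. We may thus take $B=4\tau|R|$ at every horizon.

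\section{Planning with Approximate Influence Representations}

At each time, the exact values lie in an interval of length $B$ whose position is unknown. Our planner tries sequences of positions and keeps one for as long as the approximate model is unlikely to contradict it.

A \emph{baseline} is a sequence $m=(m_0,\dots,m_h)$ of integer multiples of $B$ with $m_h=0$ and $|m_t-m_{t+1}|\le|R|+2B$. A \emph{plan} $p=(m,u)$ consists of a baseline and a \emph{deadline} $u\in\{1,\dots,h\}$. Its value function $f_p$ equals $m_u$ at time $u$. For a history $s$ at time $t<u$, put
\[
g_p(s)=\max_a\big[R(s,a)+\hat Pf_p(s,a)\big],
\]
and let $f_p(s)$ be the point of $[m_t-3B,\,m_t+3B]$ nearest to $g_p(s)$. We call $s$ \emph{clipped} if $f_p(s)\neq g_p(s)$.

The \emph{risk} $q_p(s)$ is the largest probability with which a policy meets a clipped history in the approximate model. That is, $q_p=0$ at time $u$, and at earlier times
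\[
q_p(s)=\begin{cases}1&\text{if $s$ is clipped},\\ \max_a\hat Pq_p(s,a)&\text{otherwise}.\end{cases}
\]

Algorithm~\ref{alg} proceeds in \emph{phases}, one for each pass through its outer loop. A phase that ends before its deadline is \emph{aborted}. The parameter $L\le h$ caps the length of a phase. We take $L=h$ except in Corollary~\ref{cor:sample}. Remaining ties are broken by a fixed rule, and Lemma~\ref{lem:exist} shows that an admissible plan always exists.

\begin{algorithm}
\caption{Clipped Response $\pi_{B,L}$ to Approximate Influence}\label{alg}
\begin{algorithmic}[1]
\REQUIRE local model, AIP $\hat I$, span bound $B$, cap $L$
\WHILE{the current time $t$ is less than $h$}
\STATE Call $p=(m,u)$ admissible if $t<u\le t+L$ and $q_p(s^t)\le1/16$.
\STATE Among the admissible plans with the latest deadline, choose one minimizing $q_p(s^t)$.
\REPEAT
\STATE At the current history $s$, take an action maximizing $R(s,a)+\hat Pf_p(s,a)$.
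\UNTIL{the time is $u$, or the new history has risk $q_p>1/8$}
\ENDWHILE
\end{algorithmic}
\end{algorithm}

The algorithm needs no knowledge of the errors. When $B\ge|R|$ there are at most $h7^h$ plans, and each is evaluated by backward induction. For $|A|\ge2$ the cost is then polynomial in the number of histories. Like exact value iteration over histories, it is exponential in $h$.

\section{Theoretical Loss Bounds}

The proofs for this section are in Appendix~\ref{app:upper}.

\subsection{$L^1$ Loss Bounds}

We begin with the policy and the hypotheses of \eqref{eq:old}.

\begin{theorem}\label{thm:plug}
For every IALM and every AIP,
\[
\|V^*-V^{\hat\pi^*}\|_\infty\le\eps_{\max}\Big(1+\frac{h\eps_{\max}}2\Big)\sum_{t=1}^hB_t
\le Bh\eps_{\max}\Big(1+\frac{h\eps_{\max}}2\Big).
\]
\end{theorem}

Since $\sum_{t\ge1}B_t\le h^2|R|$, this implies \eqref{eq:old} when $h\eps_{\max}\le2$. In the remaining case \eqref{eq:old} is trivial. For mean errors, however, a small span does not help $\hat\pi^*$ at all (Theorem~\ref{thm:lottery}). Our main result is that it does help Algorithm~\ref{alg}.

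\begin{theorem}\label{thm:main}
Let $C=4100$. For every IALM of span at most $B$ and every AIP,
\begin{equation}\label{eq:main}
\Loss(\pi_{B,h})\le CB\sum_{t<h}\eps_t\ln\frac{2e}{\eps_t}\le CBh\,\bar\eps\ln\frac{2e}{\bar\eps},
\end{equation}
where a term with zero error is read as zero. The same policy also satisfies $\Loss(\pi_{B,h})\le CBh\eps_{\max}$.
\end{theorem}

We have not optimized the constant. The proof has three steps, for which we need some notation. Let $m^*_t$ be a multiple of $B$ nearest to the midpoint of the range of $V^*$ at time $t$. Then
\begin{equation}\label{eq:mstar}
|V^*(s^t)-m^*_t|\le B\quad\text{for all }s^t,
\end{equation}
and the Bellman equation shows that $m^*$ is a baseline. For a history $s$ at time $t$, define
\[
Z_v(s)=\tfrac12\max_\pi\E^\pi[\err(s^v)\mid s]\quad(t\le v<h),\qquad
K_u(s)=\sum_{v=t}^{u-1}Z_v(s)\quad(t\le u\le h).
\]
Thus $K_u(s)$ bounds the expected error that can be met between $s$ and time $u$.

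The first step shows that the true baseline has small risk as long as little error lies ahead.

\begin{lemma}\label{lem:exist}
For a history $s$ at time $t<u$, we have $q_{(m^*,u)}(s)\le3K_u(s)$. Moreover, $q_{(m^*,t+1)}(s)=0$.
\end{lemma}

The planner cannot identify $m^*$. The second step shows that it need not: any baseline of small risk runs parallel to $m^*$ up to $O(B)$, regardless of the length of the interval.

\begin{lemma}\label{lem:compare}
Let $p=(m,u)$ be a plan, and put $\theta=m^*-m$ and $D=V^*-f_p$. Let $s$ be a history at time $t<u$, and let $t\le v\le u$.
\begin{enumerate}
\item[(a)] If $s$ is not clipped, then $|\theta_{t+1}-\theta_t|\le8B$.
\item[(b)] If $q_p(s)+K_v(s)\le1/4$, then $|\theta_w-\theta_t|\le16B$ for all $w\in[t,v]$.
\item[(c)] If the hypothesis of (b) holds with $v=u=h$, then $|D|\le36B$ at all times in $[t,h]$, and $|D(s)|\le36B\,(q_p(s)+K_h(s))$.
\end{enumerate}
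\end{lemma}

The third step charges both the drift of $\theta$ and the number of phases to one random variable. Along the trajectory of $\pi_{B,L}$ in the exact model, let
\[
Z^*_v=\max\{Z_v(s^t):0\le t\le v,\ v-t<L\},\qquad H=\sum_{v<h}Z^*_v .
\]

\begin{lemma}\label{lem:charge}
For every $L\le h$,
\[
\Loss(\pi_{B,L})\le48B\lceil h/L\rceil+5190B\,\E H .
\]
For $L=h$, also $\Loss(\pi_{B,h})\le2CB\,\E H$.
\end{lemma}

For fixed $v$, the process $Z_v(s^t)$ is a supermartingale. The logarithm in \eqref{eq:main} is the cost of passing to its maximum.

\subsection{KL Divergence Bound}

Let
\[
\kappa_t=\max_\pi\E^\pi\Big[D_{KL}\big(I^t(\cdot\mid d^t)\,\|\,\hat I^t(\cdot\mid d^t)\big)\Big],\qquad
\bar\kappa=\frac1h\sum_{t<h}\kappa_t .
\]
The expectation is the amount by which the cross entropy of the AIP exceeds that of the EIP. For this error measure there is no logarithm.

\begin{corollary}\label{cor:kl}
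For every IALM of span at most $B$ and every AIP,
\[
\Loss(\pi_{B,h})\le2CBh\sqrt{2\bar\kappa}.
\]
\end{corollary}

The corresponding bound in \cite{CMO} is $2h^2|R|\sqrt{2\kappa_{\max}}$, where $\kappa_{\max}$ is the largest divergence over all d-sets.

\subsection{Loss Bounds under a Sampling Process}

The quantities $\bar\eps$ and $\bar\kappa$ still involve a maximum over policies. Suppose that no policy makes any d-set more than $c$ times as likely as the exploratory policy used for training does. Then they are at most $c$ times the corresponding means under the training distribution. If the agent cannot affect the distribution of the d-set, then $c=1$, and our bounds are in terms of the training distribution itself.

In general $c$ can be exponential in $h$. Capping the phases gives a bound that needs no such assumption. Consider the following sampling process. Draw $t$ uniformly from $\{0,\dots,h-1\}$, and draw $j\in\{0,\dots,L-1\}$ with probability proportional to $|A|^j$. Run $\pi_{B,L}$ in the true system until time $\max(t-j,0)$, and then act uniformly at random until time $t$. Let $\eps_{\mathrm{s}}$ be the expectation of $\err(s^t)$.

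\begin{corollary}\label{cor:sample}
If $|A|\ge2$ and the span is at most $B$, then for every AIP and every $L\le h$,
\[
\Loss(\pi_{B,L})\le Bh\Big(\frac{96}{L}+C|A|^L\eps_{\mathrm{s}}\Big).
\]
\end{corollary}

This bound contains no maximization, and its loss per step has no explicit dependence on $h$. The price is the factor $|A|^L$.

\section{Multiagent Implications}

As pointed out in \cite{CMO}, a guarantee for approximate best responses gives a test for approximate equilibria. Theorem~\ref{thm:main} makes such a test available for predictors that are accurate only on average.

\begin{observation}
Fix a joint policy $\pi$. For each agent $i$, let $\pi_i'$ be the output of Algorithm~\ref{alg}, with $L=h$, for an approximation of the influence induced by $\pi_{-i}$ and a valid span bound. Let $\Lambda_i$ be the right-hand side of \eqref{eq:main} for that agent. Then $\pi$ is an $\eta$-Nash equilibrium with
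\[
\eta=\max_i\big(V_i^{(\pi_i',\pi_{-i})}-V_i^\pi+\Lambda_i\big).
\]
\end{observation}

Indeed, no deviation of agent $i$ earns more than $V_i^{(\pi_i',\pi_{-i})}+\Lambda_i$. The two values in this expression can be estimated by simulation.

\section{Tightness of the Bounds}

We state the lower bounds for $B=1$. Multiplying the rewards by $B$ gives the general case. The domains and proofs are in Appendix~\ref{app:lower}. The first result concerns the exact best response.

\begin{theorem}\label{thm:lottery}
Let $h\ge8$ and $0<\eps\le1$. There are IALMs with span $1$ and $|R|=1$, and AIPs, for which
\begin{enumerate}
\item[(a)] $\eps_{\max}=\eps$ and $\Loss(\hat\pi^*)\ge\min\{h/2,\ h^2\eps^2/32\}$;
\item[(b)] $\bar\eps=\eps$ and $\Loss(\hat\pi^*)\ge\min\{h/2,\ h^2\eps/16\}$.
\end{enumerate}
\end{theorem}

At $\eps=1/h$, part (b) gives an instance on which $\hat\pi^*$ loses at least $h/16$, while Algorithm~\ref{alg} loses $O(\ln h)$. It also shows why the planner must be told $B$. A planner that met \eqref{eq:main} for all $B$ at once would have zero loss when $I=\hat I$. It would therefore be optimal in the approximate model, and the proof of (b) applies to any such policy.

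The second result concerns all planners. The policy in its statement may depend on the local model, the AIP and the error level. It may also randomize, and learn during the episode.

\begin{theorem}\label{thm:all}
In each of the following cases there are a local model and an AIP such that, for every policy $\pi$, some EIP with span $1$ has the stated properties.
\begin{enumerate}
\item[(a)] For any $h$ and $0<\eps\le1$:
\[
\eps_{\max}=\eps,\qquad\bar\kappa\le\eps^2,\qquad\Loss(\pi)\ge(h-1)\eps/2 .
\]
\item[(b)] For any integer $b\ge2$, with $\ell=2^b-1$, $n=(b+2)^\ell$ and $\eps=6/n$, and any multiple $h$ of $n$:
\[
\bar\eps\le\eps,\qquad
\Loss(\pi)\ge\frac{h\eps\ell}{12}=\Big(\frac1{12}+o(1)\Big)\frac{h\eps\ln(1/\eps)}{\ln\ln\ln(1/\eps)}\quad\text{as }b\to\infty .
\]
\end{enumerate}
\end{theorem}

The two parts (a) show that both terms of Theorem~\ref{thm:plug} are needed. Theorem~\ref{thm:all}(a) also shows that Corollary~\ref{cor:kl} has the optimal order as a function of $B$, $h$ and $\bar\kappa\le1$. Theorem~\ref{thm:all}(b) separates the two $L^1$ error measures: the best achievable loss is linear in the maximum error, but superlinear in the mean error.

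\section{Conclusions and Discussion}

With a suitable planner, the maximum in \eqref{eq:old} can be replaced by a mean, and at the same time the factor $h|R|$ can be replaced by the span of the exact model. The cost is a constant and one logarithm, and nearly all of the logarithm is unavoidable.

Several questions remain. Our upper and lower bounds differ by $\ln\ln\ln(1/\bar\eps)$, and we do not know which is correct. The lower bounds use rewards of the order of $B$, so we make no optimality claim when $|R|$ is much smaller than $B$. Algorithm~\ref{alg} shows what is achievable, but a practical version would have to estimate values and risks from rollouts. Finally, as in \cite{CMO}, we assume that the local state is fully observable.

\appendix

\section{Proofs of the Loss Bounds}\label{app:upper}

Put $\delta(s)=\err(s)/2\in[0,1]$. Let $\bar P=\min(P,\hat P)$ entrywise, and let
\[
\omega(s,a)=1-\sum_{s'}\bar P(s'\mid s,a).
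\]
This is the total variation distance between $P(\cdot\mid s,a)$ and $\hat P(\cdot\mid s,a)$. These two distributions are the images of $I^t$ and $\hat I^t$ under the same kernel, so $\omega(s,a)\le\delta(s)$, as in \cite[Lemma 1]{CMO}.

Both $P-\bar P$ and $\hat P-\bar P$ are nonnegative measures of mass $\omega$. Hence, for functions $F,F'$ on the histories at the next time and for any constant $c$,
\begin{align}
|PF-\hat PF|&\le\delta\cdot(\max F-\min F),\label{eq:tv}\\
|PF-\hat PF'-c|&\le\bar P|F-F'-c|+\omega\max_{s',s''}|F(s')-F'(s'')-c|.\label{eq:overlap}
\end{align}

Define $k_u=0$ at time $u$, and $k_u(s)=\max_a(\omega+\bar Pk_u)(s,a)$ at earlier times. Then
\begin{equation}\label{eq:k}
0\le k_u\le1,\qquad \hat Pk_u(s,a)\le k_u(s),\qquad k_u\le K_u .
\end{equation}
The first claim follows by backward induction, and it gives the second because $\hat P-\bar P$ has mass $\omega$. For the third, note that $Z_v=\delta$ at time $v$ and $Z_v(s)=\max_aPZ_v(s,a)$ at earlier times. Now use $k_u(s)\le\delta(s)+\max_aPk_u(s,a)$ and backward induction.

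\begin{proof}[Proof of Theorem~\ref{thm:plug}]
Write $\eps=\eps_{\max}$ and $S=\sum_{t=1}^hB_t$. Define
\[
\gamma(s,a)=V^*(s)-R(s,a)-PV^*(s,a)\ge0,\qquad \xi=\hat PV^*-PV^*.
\]
By \eqref{eq:tv}, $|\xi|\le\eps B_{t+1}/2$ at time $t$. Let hats denote values and expectations in the approximate model. Since $R=V^*-\hat PV^*+\xi-\gamma$, telescoping gives
\[
\hat V^\pi(s^t)=V^*(s^t)+\hat\E^\pi\Big[\sum_{v=t}^{h-1}(\xi-\gamma)(s^v,a^v)\,\Big|\,s^t\Big].
\]
An optimal policy $\pi^*$ of the exact model has $\gamma=0$, so $\hat V^{\hat\pi^*}\ge\hat V^{\pi^*}\ge V^*-\eps S/2$. Let $\hat G(s)$ be the expected sum of $\gamma$ from $s$ under $\hat\pi^*$ in the approximate model. The last two relations show that $0\le\hat G\le\eps S$ at every history.

The corresponding sum in the exact model is $G=V^*-V^{\hat\pi^*}$. With actions drawn from $\hat\pi^*$, \eqref{eq:tv} gives
\[
G-\hat G=P(G-\hat G)+(P-\hat P)\hat G\le P(G-\hat G)+\eps^2S/2 .
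\]
Iterating at most $h$ times yields $G\le\eps S+h\eps^2S/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exist}]
Let $p=(m^*,u)$. By \eqref{eq:mstar}, $|V^*(s')-f_p(s'')|\le4B$ for any two histories at the same time. We show by backward induction that
\[
|f_p-V^*|\le B+3Bk_u .
\]
At time $u$ this is \eqref{eq:mstar}. At an earlier history $s$, \eqref{eq:overlap} gives
\[
|g_p(s)-V^*(s)|\le\max_a\big[\bar P(B+3Bk_u)+4B\omega\big](s,a)=B+3Bk_u(s).
\]
The clipping interval contains $V^*(s)$, so $f_p(s)$ satisfies the same bound.

If $s$ is clipped, then $|g_p(s)-V^*(s)|>2B$, and therefore $q_p(s)=1<3k_u(s)$. At the other histories, the inequality $q_p\le3k_u$ propagates backward because $\hat Pk_u\le k_u$. Hence $q_p\le3k_u\le3K_u$.

If $u=t+1$, then $\hat Pf_p=m^*_u$, so $|g_p(s)-V^*(s)|\le B$. Thus $s$ is not clipped, and $q_p(s)=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
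Any two histories $s',s''$ at a time $w\le u$ satisfy
\begin{equation}\label{eq:cross}
|V^*(s')-f_p(s'')-\theta_w|\le4B .
\end{equation}
At an unclipped history $s'$ before the deadline, $V^*$ and $f_p$ both satisfy their Bellman equations. So for every constant $c$,
\begin{equation}\label{eq:bell}
|D(s')-c|\le\max_a|PV^*-\hat Pf_p-c|(s',a).
\end{equation}

(a) By \eqref{eq:cross} and \eqref{eq:bell}, $D(s)$ is within $4B$ of both $\theta_t$ and $\theta_{t+1}$.

For the other parts we use the following claim. Let $w\in[t,v]$, $c\in\mathbb R$ and $0\le\alpha\le\beta$. Suppose that $|D-c|\le\alpha$ at time $w$, and that $|V^*(s')-f_p(s'')-c|\le\beta$ whenever $s',s''$ have the same time in $[t,w]$. Then
\begin{equation}\label{eq:claim}
|D-c|\le\alpha+(\beta-\alpha)(q_p+k_v)\quad\text{at all times in }[t,w].
\end{equation}
This holds at time $w$. It also holds at clipped histories, where $q_p=1$. At any other history, \eqref{eq:bell}, \eqref{eq:overlap} and backward induction give
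\begin{align*}
|D-c|&\le\max_a\Big[\bar P\big(\alpha+(\beta-\alpha)(q_p+k_v)\big)+\omega\beta\Big]\\
&=\alpha+(\beta-\alpha)\max_a\big[\bar Pq_p+\bar Pk_v+\omega\big].
\end{align*}
Since $\bar Pq_p\le\hat Pq_p\le q_p$ and $\bar Pk_v+\omega\le k_v$, the claim follows.

(b) Let $\Delta=\max_{w\in[t,v]}|\theta_w-\theta_t|$, and let $w$ attain the maximum. By \eqref{eq:cross}, the claim applies with $c=\theta_w$, $\alpha=4B$ and $\beta=4B+2\Delta$. Thus
\[
\Delta\le|\theta_t-D(s)|+|D(s)-\theta_w|\le8B+2\Delta\big(q_p(s)+K_v(s)\big)\le8B+\Delta/2 ,
\]
and so $\Delta\le16B$.

(c) Since $\theta_h=0$, part (b) gives $|\theta_w|\le32B$ for $w\in[t,h]$. By \eqref{eq:cross}, $|V^*(s')-f_p(s'')|\le36B$ at these times. Also $D=0$ at time $h$. Apply \eqref{eq:claim} with $w=h$, $c=\alpha=0$ and $\beta=36B$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:charge}]
\emph{Step 1: one phase.} Condition on the history $s^\sigma$ at the start of a phase. This fixes the plan $p=(m,u)$, and with it $\theta$ and $D$. Let $\tau$ be the stopping time at which the phase ends. Define the cost of the phase as
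\[
\Gamma=V^*(s^\sigma)-\sum_{v=\sigma}^{\tau-1}R(s^v,a^v)-V^*(s^\tau).
\]
The expected sum of these costs over all phases is $\Loss(\pi_{B,L})$.

For $\sigma\le v<\tau$ we have $q_p(s^v)\le1/8$, so $s^v$ is not clipped. At $(s^v,a^v)$, \eqref{eq:tv} therefore gives
\[
Pq_p\le q_p+\delta,\qquad f_p=R+\hat Pf_p\le R+Pf_p+6B\delta .
\]
Sum both inequalities up to $\tau$ and take expectations. Since an abort means $q_p(s^\tau)>1/8$, Markov's inequality yields \eqref{eq:abort} from the first. The second yields \eqref{eq:cost}.
\begin{align}
\Prob(\text{abort})&\le8q_p(s^\sigma)+8\,\E\sum_{v=\sigma}^{\tau-1}\delta(s^v),\label{eq:abort}\\
\E\Gamma&\le\E\big[D(s^\sigma)-D(s^\tau)\big]+6B\,\E\sum_{v=\sigma}^{\tau-1}\delta(s^v).\label{eq:cost}
\end{align}

\emph{Step 2: drift of the baseline.} Fix a trajectory and cut the phase into pieces as follows. Start with $t_0=\sigma$. Given $t_i$, let $v_i$ be the largest $v\in[t_i,\tau]$ with $\sum_{w=t_i}^{v-1}Z^*_w\le1/8$. Stop if $v_i=\tau$, and otherwise put $t_{i+1}=v_i+1$.

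If $t_i<\tau$, then $q_p(s^{t_i})\le1/8$. Also $K_{v_i}(s^{t_i})\le1/8$, because the phase has length at most $L$. Lemma~\ref{lem:compare}(b) gives $|\theta_{v_i}-\theta_{t_i}|\le16B$. If $v_i<\tau$, Lemma~\ref{lem:compare}(a) gives $|\theta_{v_i+1}-\theta_{v_i}|\le8B$. The lemma is deterministic, so it does not matter that the pieces depend on the trajectory.

Every piece but the last has $\sum_{w=t_i}^{v_i}Z^*_w>1/8$, and these index ranges are disjoint. Hence
\[
|\theta_\sigma-\theta_\tau|\le16B+192B\sum_{v=\sigma}^{\tau-1}Z^*_v .
\]
Combining this with \eqref{eq:cross}, \eqref{eq:cost} and $\delta(s^v)\le Z^*_v$, we obtain
\begin{equation}\label{eq:phase}
\E\Gamma\le24B+198B\,\E\sum_{v=\sigma}^{\tau-1}Z^*_v .
\end{equation}

\emph{Step 3: the number of phases.} Condition on the history at the start of any phase, and let $N$ count this phase and all later ones. They are of three kinds.
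\begin{itemize}
\item Aborted phases. Each phase starts with risk at most $1/16$. By \eqref{eq:abort}, the expected number of aborted phases is at most $\E N/2+8\E H$.
\item Phases that reach a deadline $u=\min(h,\sigma+L)$. There are at most $\lceil h/L\rceil$ of these.
\item Phases that reach a deadline $u<\min(h,\sigma+L)$. Here the plan $(m^*,u+1)$ was not admissible, so its risk exceeded $1/16$. Lemma~\ref{lem:exist} gives $\sum_{v=\sigma}^{u}Z^*_v\ge K_{u+1}(s^\sigma)>1/48$. Each time lies in at most two of the intervals $[\sigma,u]$, so there are at most $96H$ such phases.
\end{itemize}
As $N\le h$ is finite, it follows that $\E N\le2\lceil h/L\rceil+208\,\E H$. By \eqref{eq:phase}, the expected total cost of these $N$ phases is at most
\begin{equation}\label{eq:rest}
24B\,\E N+198B\,\E H\le48B\lceil h/L\rceil+5190B\,\E H .
\end{equation}
Applying this to the first phase proves the first claim.

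\emph{Step 4: removing the additive term.} Let $L=h$ and condition on $s^0$. Put $K=K_h(s^0)$, so that $K\le H$. If $K>1/48$, then $48\le2304\,\E H$, and \eqref{eq:rest} is at most $7494B\,\E H$.

Suppose that $K\le1/48$. By Lemma~\ref{lem:exist}, $(m^*,h)$ is admissible. So the first plan has deadline $h$ and $q_p(s^0)\le3K$. By \eqref{eq:abort}, the first phase is aborted with probability $\rho\le32\,\E H$.

Lemma~\ref{lem:compare}(c) applies at $s^0$, and $D(s^\tau)=0$ unless the phase is aborted. By \eqref{eq:cost}, the expected cost of the first phase is at most $144BK+36B\rho+6B\,\E H$. Later phases exist only after an abort, so by \eqref{eq:rest} their expected cost is at most $48B\rho+5190B\,\E H$. The total is at most
\[
(144+84\cdot32+6+5190)B\,\E H=8028B\,\E H\le2CB\,\E H .
\]
Averaging over $s^0$ completes the proof.
\end{proof}

We now use Ville's inequality: a nonnegative supermartingale $M$ satisfies $\Prob(\max_tM_t\ge z)\le\E M_0/z$ for every $z>0$.

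\begin{proof}[Proof of Theorem~\ref{thm:main}]
Under any policy in the exact model, $(Z_v(s^t))_{t\le v}$ is a supermartingale with values in $[0,1]$ and initial mean $\eps_v/2$. Therefore
\[
\E Z^*_v\le\int_0^1\min\Big(1,\frac{\eps_v}{2z}\Big)\,dz=\frac{\eps_v}2\ln\frac{2e}{\eps_v}.
\]
Lemma~\ref{lem:charge} gives the first inequality in \eqref{eq:main}. The second follows from the concavity of $x\ln(2e/x)$. The last claim follows from Lemma~\ref{lem:charge} and $Z^*_v\le\eps_{\max}/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kl}]
By Jensen's inequality, $Z_v(s^t)^2\le\max_\pi\E^\pi[\delta(s^v)^2\mid s^t]$. The right-hand side is a nonnegative supermartingale. By Pinsker's inequality $\delta^2\le D_{KL}/2$, its initial mean is at most $\kappa_v/2$. Hence
\[
\E Z^*_v\le\int_0^\infty\min\Big(1,\frac{\kappa_v}{2z^2}\Big)\,dz=\sqrt{2\kappa_v}.
\]
Apply Lemma~\ref{lem:charge} and the concavity of the square root.
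\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sample}]
In the recursion for $Z_v$, bound each maximum over actions by a sum. This gives
\[
Z_v(s^{v-j})\le|A|^j\,\E^{\mathrm{unif}}[\delta(s^v)\mid s^{v-j}].
\]
Bounding the maximum in $Z^*_v$ by a sum as well, we get
\[
\E H\le\frac{h\,\eps_{\mathrm{s}}}2\sum_{j<L}|A|^j\le\frac h2|A|^L\eps_{\mathrm{s}} .
\]
Now use the first claim of Lemma~\ref{lem:charge} and $\lceil h/L\rceil\le2h/L$.
\end{proof}

\section{Domains for the Lower Bounds}\label{app:lower}

Any rule for drawing $y^t$ given $s^t$ is the EIP of a POSG: let a second agent observe the local history, and let its action be the influence source. So it suffices to describe the local model and the two influence points.

\subsection{Lottery}

\begin{proof}[Proof of Theorem~\ref{thm:lottery}]
Put $\lambda=\eps/2$. Let $\beta=\lambda$ in part (a) and $\beta=1$ in part (b), and let $c=\min(1,\lambda\beta h/4)$.

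Take $X=Y=\{0,1,2\}$, $A=\{\text{pass},\text{buy}\}$ and $x^0=0$. The next local state is $y^t$, except that it is $0$ when $y^t=1$ and the agent passes. The reward is
\[
R(x,a)=\mathbf 1[x=2]-c\,\mathbf 1[a=\text{buy}].
\]
Under the EIP the source is always $0$. Thus $V^*(s^t)=\mathbf 1[x^t=2]$ for $t<h$, and the span is $1$.

Until the local state $1$ has occurred, the AIP predicts $y=1$ with probability $\lambda$. From then on it predicts $y=2$ with probability $\beta$. The remaining probability goes to $y=0$. In part (a) the error is $\eps$ at every history. In part (b) it is $\eps$ at every history that occurs in the exact model.

Consider the approximate model at a time $t\le h-1$. The optimal value on first entering state $1$ is $\beta(h-1-t)$. Let $\Delta_t$ be this value minus the optimal value when all local states so far are $0$. Then $\Delta_{h-1}=0$, and
\[
\Delta_t=\beta+\Delta_{t+1}-(\lambda\Delta_{t+1}-c)_+\ge\beta+\min(\Delta_{t+1},c/\lambda).
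\]
By induction, $\Delta_t\ge\min\big(\beta(h-1-t),\ \beta+c/\lambda\big)$.

For $t<h/2$ we have $h-2-t>h/4$, and so $\lambda\Delta_{t+1}>c$. Buying is then strictly optimal whenever all local states so far are $0$. In the exact model the local state stays at $0$, so $\hat\pi^*$ buys at least $h/2$ times and never wins. Its loss is at least $ch/2$, which gives both claims.
\end{proof}

\subsection{Guessing}

\begin{proof}[Proof of Theorem~\ref{thm:all}(a)]
Take $X=Y=A=\{-1,1\}$, $x^0=1$, $x^{t+1}=a^ty^t$ and $R(x,a)=x/2$. The AIP is uniform. Given signs $\sigma_0,\dots,\sigma_{h-1}$, the EIP draws the sources independently, with $\E y^t=\sigma_t\eps$. The $L^1$ error is $\eps$ everywhere. The KL divergence is at most the $\chi^2$ divergence, which is $\eps^2$.

We have $V^*(s^t)=x^t/2+(h-1-t)\eps/2$ for $t<h$, so the span is $1$. If the signs are independent and uniform, then under any policy $a^t$ is independent of $\sigma_t$, and $\E x^{t+1}=0$. The average loss is therefore $(h-1)\eps/2$, and some choice of signs attains at least this loss.
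\end{proof}

\subsection{Hidden Doors}

In this domain the agent has $\ell$ chances to find a door that the AIP does not know about. The timing is arranged so that the errors behind all $\ell$ doors together count as only a constant number of errors.

\begin{proof}[Proof of Theorem~\ref{thm:all}(b)]
\emph{The domain.} Let $X=Y=\{\text{quiet},\text{penalty},\text{safe}\}$, with $x^0=\text{quiet}$ and $x^{t+1}=y^t$. The reward is $-1$ in the state penalty and $0$ otherwise. There are $2\ell$ actions, called doors.

Time is divided into epochs of length $n$. An epoch has up to $\ell$ rounds, and each round of each epoch has one correct door. Measure time from the start of the epoch. Round $j$ starts at time $T_{j-1}$ and ends at time $T_j=T_{j-1}+G_j$, where $T_0=0$.

The action at time $T_{j-1}$ selects the door for round $j$, and other actions have no effect. If the door is wrong, the local state at time $T_j$ is penalty, and the next round starts if $j<\ell$. If it is correct, the state at time $T_j$ is safe, and no more rounds are played in this epoch. At all other times the state is quiet.

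The durations are independent. Put $w_j=(b+2)^{\ell-j}$. To draw $G_j$, first choose $i_j=i\in\{1,\dots,b\}$ with probability $2^{i-1}/\ell$. Then choose $G_j$ uniformly in the block $\{iw_j+1,\dots,(i+1)w_j\}$. Thus $2\le G_j\le(b+1)w_j$, and summing a geometric series gives
\begin{equation}\label{eq:tail}
0\le T_\ell-T_j\le w_j-1,\qquad T_\ell\le n-1 .
\end{equation}

\emph{The influence points.} At time $t$ in round $j$, the EIP ends the round with probability
\[
\Prob\big(G_j=t+1-T_{j-1}\ \big|\ G_j>t-T_{j-1}\big).
\]
It does so by emitting safe or penalty according to the door, and otherwise it emits quiet. Since $G_j\ge2$, the door is already part of the history whenever this probability is positive. The AIP follows the same rule but treats every door as wrong. In particular, it does not depend on which doors are correct.

Both influence points read the course of the rounds from the observed local states: penalty leads to the next round, if there is one, and safe ends the rounds of the epoch. On histories whose local states are incompatible with the schedule, both emit quiet forever.

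From any history, an agent that knows the doors suffers at most one penalty, either the current one or one that is pending. Hence $V^*\in\{-1,0\}$ everywhere, the span is $1$, and $V^*(s^0)=0$.

\emph{The loss.} Choose the correct doors independently and uniformly. Under any fixed policy, the first $j$ choices of an epoch are all wrong with probability $(1-1/(2\ell))^j\ge1/2$. The expected number of penalties per epoch is therefore at least $\ell/2$. For some choice of the correct doors,
\[
\Loss(\pi)\ge\frac hn\cdot\frac\ell2=\frac{h\eps\ell}{12}.
\]

\emph{The mean error.} Fix the correct doors, an epoch and an arbitrary policy. Draw all of $G_1,\dots,G_\ell$, whether or not their rounds are played. Let $J$ be the round in which the correct door is chosen, with $J=\infty$ if there is none. The error vanishes outside round $J$. In that round it is twice the conditional probability that the round ends. So the expected error at time $v-1$ is
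\[
2\,\Prob(J\le\ell,\ T_J=v).
\]

Let $\mathcal F_j$ be generated by the earlier epochs, the internal randomness of the policy, and $G_1,\dots,G_{j-1}$. Then $\{J=j\}\in\mathcal F_j$. The probabilities of consecutive blocks differ by a factor $2$. Hence
\[
\Prob(G_j=g)\le2\,\Prob(G_j=g-r)
\]
whenever $0\le r<w_j$ and $g$ is outside the first block. By \eqref{eq:tail}, we may apply this with $r=T_\ell-T_j$, which is independent of $G_j$ and $\mathcal F_j$. We obtain
\[
\Prob(T_j=v\mid\mathcal F_j)\le2\,\Prob(T_\ell=v\mid\mathcal F_j)+\Prob(T_j=v,\ i_j=1\mid\mathcal F_j).
\]
Multiply by $\mathbf 1[J=j]$, take expectations and sum over $j$. This gives
\[
\Prob(J\le\ell,\ T_J=v)\le2\,\Prob(T_\ell=v)+\sum_{j=1}^\ell\Prob(T_j=v,\ i_j=1).
\]
The right-hand side does not depend on the policy, and its sum over $v$ is $2+\ell\cdot(1/\ell)=3$. So the $\eps_t$ sum to at most $6$ in each epoch, and $\bar\eps\le6/n=\eps$.

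Finally, $\ell=\ln n/\ln(b+2)$ and $b=\log_2(\ell+1)$. Hence $\ell\sim\ln(1/\eps)/\ln\ln\ln(1/\eps)$ as $b\to\infty$.
\end{proof}

\end{document}
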